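# Estimation of the baseline hazard in the Cox model with arbitrarily many covariates: how large can the model be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known oracle inequalities for the baseline hazard of a high-dimensional Cox model contain a term that grows with the number $p$ of covariates. We ask what can be achieved uniformly in $p$, without sparsity, when the baseline is close to one of the usual approximation spaces. Suppose that the covariates are centred, that censoring is independent, and that the baseline is within $\mathbb L^2$-distance $b$ of the piecewise polynomials of degree $r$ on $D$ equal cells. We prove that it can be estimated consistently, uniformly in $p$, if and only if $D^{4r+2}(b^2+1/n)\to0$. The critical size is thus $n^{1/2}$ for histograms and $n^{1/6}$ for piecewise linear functions. For trigonometric polynomials no power of $n$ is allowed. For histograms we also give a non-asymptotic risk bound for the shape of the baseline. It is free of $p$, and it is minimax optimal when $D$ is a power of $n$.

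## 1 Introduction

In the model of Cox (1972), an individual with covariates $Z\in\mathbb R^p$ has hazard rate
$$\alpha_0(t)\exp(\beta_0^TZ).\tag{1}$$
The baseline function $\alpha_0$ is usually estimated after the regression parameter $\beta_0$, by plug-in. The theory for fixed $p$ can be found in Andersen et al. (1993).

For large $p$, Guilloux, Lemler and Taupin (2015a), hereafter GLT, insert a Lasso estimator of $\beta_0$ into a least-squares contrast. They then select among linear models $S_m$ of dimension $D_m\le\sqrt n/\log n$. Up to constants, their risk bound is
$$\inf_m\Big\{\operatorname{dist}^2(\alpha_0,S_m)+\frac{D_m}{n}\Big\}+C(s)\frac{\log(np)}n,\tag{2}$$
where $s$ is the sparsity of $\beta_0$. The bound has the same form for histograms, piecewise polynomials and trigonometric polynomials.

Related procedures also need a good estimator of a sparse $\beta_0$. They include the kernel method of Guilloux, Lemler and Taupin (2015b), the decorrelated estimator of Fang, Ning and Liu (2017), and the fused Lasso of Rosenbaum, Beyersmann and Vogt (2024) for step baselines. Massa (2025) studies piecewise exponential fits when $p$ is proportional to $n$.

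When $\beta_0$ cannot be learned, $\exp(\beta_0^TZ)$ behaves like an unobserved frailty. It multiplies the population hazard by an unknown regular factor, which cannot be told apart from a change in a general $\alpha_0$. In the frailty literature, identification is restored by an observed regressor (Elbers and Ridder, 1982; Ridder and Woutersen, 2003) or by a fixed parametric family of baselines (Heckman and Singer, 1984; Ishwaran, 1996). Baker and Melino (2000) found in simulations that a flexible baseline combined with a flexible frailty can produce large biases. We know of no result saying how flexible the baseline may be.

This leads to our question. *If $\alpha_0$ lies in or near one of the models $S_m$, can it be estimated whatever the value of $p$, and how large may the model be?* We give three answers.

First, for piecewise polynomials of degree $r$ on $D$ cells, with approximation error $b$, consistency uniformly in $p$ is possible exactly when
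$$D^{4r+2}(b^2+1/n)\to0 .$$
Our estimator needs no sparsity and no compatibility condition, and it does not use the covariates. The lower bound applies to all estimators, including those that use them.

Secondly, for histograms we estimate the shape $\alpha_0/\int\alpha_0$ with risk of order $\lceil\log n/\log D\rceil^2D^2(b^2+1/n)$, for every $p$. The factor $D^2$ is necessary on both the bias and the variance.

Thirdly, the bases that are interchangeable in (2) behave very differently here. All the histogram models admitted by GLT tolerate arbitrarily many covariates, whereas no trigonometric model of polynomial size does.

The exponent $4r+2$ has a geometric origin. A linear approximation argument would suggest $2r+2$. However, two cumulative baselines $A_1,A_2$ are confounded when the plane curve $(A_1(t),A_2(t))$ follows a graph determined by two frailty laws, and the parametrisation of this curve is free. Parametric polynomial curves of degree $d$ can approximate with order $2d$ instead of $d+1$, a fact from geometric design (de Boor, Höllig and Sabin, 1987; Kozak, 2020). Our lower bound borrows from that field the factorisation used for conics by Jaklič et al. (2013). For the upper bound we show that the graphs produced by frailties admit no contact of higher order, except at finitely many points. The remaining discrepancy may be below the noise level in every cell, and a martingale argument accumulates it over the cells.

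Section 2 gives the framework and Section 3 the estimators. The risk bounds are stated in Section 4 and applied to the usual models in Section 5. Section 6 contains the proofs, and Appendix A the passage from frailties to observed covariates.

## 2 Notations and preliminaries

### 2.1 Framework

The study interval is $[0,1]$. Let $(T_i,U_i,Z_i)$, $i\le n$, be independent copies of $(T,U,Z)$, where $T$ has conditional hazard (1) and $U$ is a censoring time. We observe $Z_i$ and, for $t\le1$,
$$N_i(t)=\mathbf 1\{T_i\le t\wedge U_i\},\qquad Y_i(t)=\mathbf 1\{T_i\wedge U_i\ge t\}.$$

We write $\|\cdot\|_2$ for the norm of $\mathbb L^2([0,1])$, $|\cdot|$ for the Euclidean norm, and $[u^k]F$ for the $k$-th Taylor coefficient of $F$ at $u=0$. The model $S_{r,D}$ consists of the functions that are polynomials of degree at most $r$ on each cell $I_j=[(j-1)/D,j/D)$. The midpoint of $I_j$ is $t_j$, and we set
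$$d=r+1,\qquad h=1/(2D).$$

### 2.2 Assumptions

Fix $K>0$, $0<a_-<a_+$ and $0<c_0\le1$. Constants $c,C$ depend only on these numbers and on $r$, unless stated otherwise.

**Assumption 2.1.**

1. $\mathbb E[Z]=0$ and $|\beta_0^TZ|\le K$ almost surely.
2. $a_-\le\alpha_0\le a_+$ on $[0,1]$.
3. $U$ is independent of $(T,Z)$, and $\mathbb P(U\ge1)\ge c_0$.

**Remark 2.2.** The bound on $\beta_0^TZ$ follows from the bounds that GLT place on the covariates and on $|\beta_0|_1$. Centring and independent censoring hold in their simulations but are not required in their theorem. Centring fixes the level of $\alpha_0$, since translating $Z$ multiplies $\alpha_0$ by a constant. It has no effect on the *shape* $\alpha_0^\circ=\alpha_0/\int_0^1\alpha_0$.

Let $S$ be a model and $b\ge0$. We call $\alpha$ *$(S,b)$-admissible* if $\|\alpha-\bar\alpha\|_2\le b$ for some $\bar\alpha\in S$, with both functions taking values in $[a_-,a_+]$. Let $\mathcal P_p(S,b)$ be the set of distributions with $p$ covariates that satisfy Assumption 2.1 and have an $(S,b)$-admissible baseline. Put
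$$\mathcal R_{n,p}(S,b)=\inf_{\hat\alpha}\sup_{\mathcal P_p(S,b)}\mathbb E\|\hat\alpha-\alpha_0\|_2^2 ,$$
and define $\mathcal R^\circ_{n,p}(S,b)$ likewise with $\alpha_0^\circ$ in place of $\alpha_0$.

We also consider the *one-sparse subclass*. In it, $\beta_0$ has a single nonzero coordinate, equal to $K/2$. The coordinates of $Z$ are independent, and their joint density is between $1/2$ and $3/2$ times the uniform density on $[-1,1]^p$.

### 2.3 The marginal hazard

Let $\mathcal V$ be the set of centred probability laws on $[-K,K]$. It is compact and metrisable for weak convergence. For $\nu\in\mathcal V$, put
$$L_\nu(x)=\int\exp(-xe^v)\,\nu(dv),\qquad H_\nu=-\log L_\nu,\qquad\Psi_\nu=H_\nu^{-1}.$$
The function $L_\nu$ is entire, $H_\nu(0)=0$, and $e^{-K}\le H_\nu'\le e^K$ on $\mathbb R$. Hence $H_\nu$ and $\Psi_\nu$ are analytic diffeomorphisms of $\mathbb R$. All their derivatives are jointly continuous in $(\nu,x)$.

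For a baseline $\alpha$ with primitive $A(t)=\int_0^t\alpha$, the *marginal hazard* of the pair $(\nu,\alpha)$ is $\lambda_{\nu,\alpha}=\alpha H_\nu'(A)$. For baselines with values in $[a_-,a_+]$, it lies between $\lambda_-=a_-e^{-K}$ and $\lambda_+=a_+e^K$, and
$$\|\lambda_{\nu,\alpha}-\lambda_{\nu,\bar\alpha}\|_2\le C\|\alpha-\bar\alpha\|_2.\tag{3}$$
Let $\nu_0$ be the law of $\beta_0^TZ$. Then $T$ has hazard $\lambda=\lambda_{\nu_0,\alpha_0}$ and cumulative hazard $\Lambda=H_{\nu_0}\circ A_0$.

## 3 Estimation procedure

The procedure has two steps. The first one estimates the law $\nu_0$, instead of the vector $\beta_0$. Both steps use the truncated Nelson–Aalen estimator
$$\hat\Lambda(t)=\int_0^t\frac{d\bar N}{\bar Y\vee ny_0},\qquad \bar N=\sum_iN_i,\quad\bar Y=\sum_iY_i,\quad y_0=\tfrac12c_0e^{-\lambda_+}.$$

Write $\eta=D^{4r+2}(b^2+1/n)$. In Sections 3.1 and 3.2 we are concerned with the case $\eta\to0$, and we may suppose that $D\to\infty$. Indeed, splitting each cell into $\lceil\eta^{-1/(8r+4)}\rceil$ equal parts enlarges the model and preserves $\eta\to0$.

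### 3.1 Preliminary estimation of $\nu_0$

For $s\in\mathbb R$ and $f\in\mathbb R^d$, let $x_{\nu,s,f}(u)$ be the Taylor polynomial of degree $d$ of $\Psi_\nu(s+f_1u+\dots+f_du^d)$. Define $M_\nu=(M_{\nu,k})_{d<k\le2d}$ by
$$H_\nu(x_{\nu,s,f}(u))=s+\sum_{k=1}^df_ku^k+\sum_{k=d+1}^{2d}M_{\nu,k}(s,f)u^k+O(u^{2d+1}).\tag{4}$$
Thus, if $x$ is a polynomial of degree at most $d$, then $M_\nu$ gives the Taylor coefficients of $H_\nu\circ x$ of orders $d+1,\dots,2d$ in terms of those of orders $0,\dots,d$. The map $M$ is continuous in $(\nu,s,f)$ and analytic in $(s,f)$. Rescaling $u$ shows that
$$M_{\nu,k}\big(s,(\theta^lf_l)_{l\le d}\big)=\theta^kM_{\nu,k}(s,f).\tag{5}$$
Accordingly we put $\rho(f)=\max_{k\le d}|f_k|^{1/k}$ and $\Sigma=\{\rho=1\}$. The set $\Sigma$ is the boundary of $[-1,1]^d$.

**Local coefficients.** Fix bounded functions $w_1,\dots,w_{2d}$ such that
$$\int w_k(u)\,lu^{l-1}du=\mathbf 1\{k=l\},\qquad 1\le l\le2d.$$
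We require that $w_k$ vanish outside $(-1,0]$ if $k\le d$, and outside $(0,1]$ if $k>d$. Polynomials of degree less than $2d$ on these intervals will do. For each cell, set
$$\hat f_{j,k}=\int w_k\Big(\frac{t-t_j}h\Big)d\hat\Lambda(t),\qquad\hat s_j=\hat\Lambda(t_j)\wedge\lambda_+,\qquad\hat\rho_j=\rho(\hat f_{j,1},\dots,\hat f_{j,d})\vee\lambda_-h,$$
$$\hat e_j=(\hat f_{j,k}/\hat\rho_j^k)_{k\le d}\in[-1,1]^d,\qquad\hat V_j=(\hat f_{j,k}/\hat\rho_j^k)_{d<k\le2d}.$$
The left half of each cell supplies a regressor $\hat e_j$, and the right half supplies a response $\hat V_j$.

**Contrast.** Fix a dense sequence $(\nu^{(i)})_{i\ge1}$ in $\mathcal V$ and let $J_n=\lceil\eta^{-1/2}\rceil$. The estimator $\hat\nu$ minimises, over $\nu^{(1)},\dots,\nu^{(J_n)}$, the least-squares contrast
$$C_n(\nu)=\frac1D\sum_{j=1}^D\Big\{|M_\nu(\hat s_j,\hat e_j)|^2-2\langle\hat V_j,M_\nu(\hat s_j,\hat e_j)\rangle\Big\}.$$

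### 3.2 Estimation of $\alpha_0$

Since $\alpha_0=\Psi_{\nu_0}'(\Lambda)\lambda$, we define, for $-1\le u<1$,
$$\hat\alpha(t_j+hu)=\Psi'_{\hat\nu}(\hat s_j)\,\frac1h\sum_{k=1}^dk\hat f_{j,k}u^{k-1},\quad\text{truncated to }[a_-,a_+].\tag{6}$$

### 3.3 Estimation of the shape of a histogram

A frailty does not change the ratio of the hazards on the two sides of a jump. This observation underlies discontinuity designs for durations (van den Berg, Bozio and Costa Dias, 2020). We use it at all the knots.

Let $n,D\ge2$. After splitting each cell into $\lceil\lambda_+^2\rceil$ parts if necessary, suppose that $D\ge\lambda_+^2$. Put $Q=\lceil\log n/\log D\rceil$ and
$$\hat\lambda=\sum_\varphi\Big(\int\varphi\,d\hat\Lambda\Big)\varphi,$$
where $\varphi$ runs over an orthonormal basis of $S_{Q-1,D}$. Let $\hat\lambda_l^+$ and $\hat\lambda_l^-$ be the right and left limits of $\hat\lambda$ at $l/D$, truncated to $[\lambda_-/2,2\lambda_+]$. Set
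$$\hat\theta_j=\sum_{1\le l<j}\log\frac{\hat\lambda_l^+}{\hat\lambda_l^-},\quad\text{truncated to }\Big[-\log\frac{a_+}{a_-},\log\frac{a_+}{a_-}\Big].$$
The estimator $\hat\alpha^\circ$ is the function of integral one that is proportional to $\sum_je^{\hat\theta_j}\mathbf 1_{I_j}$.

## 4 Risk bounds that are uniform in the dimension

**Theorem 4.1.** *Fix $r\ge0$ and recall that $\eta=D^{4r+2}(b^2+1/n)$.*

*(i) If $D=D_n$ and $b=b_n$ are such that $\eta\to0$, the estimator (6) satisfies*
$$\sup_{p\ge1}\ \sup_{\mathcal P_p(S_{r,D},b)}\mathbb E\|\hat\alpha-\alpha_0\|_2^2\longrightarrow0.$$

*(ii) There are constants $c,C_0>0$ such that, for all $n,D\ge1$, $b\ge0$ and $p\ge C_0n^2$,*
$$\mathcal R_{n,p}(S_{r,D},b)\ge c\min(1,\eta).$$
*If $D\ge2$, the same bound holds for $\mathcal R^\circ_{n,p}$. If $p\ge C_0^{\,n}$, these bounds hold on the one-sparse subclass.*

*In particular, $\sup_p\mathcal R_{n,p}(S_{r,D},b)\to0$ if and only if $\eta\to0$.*

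If $\beta_0$ were known, the risk would be at most of order $b^2+D/n$. The dimension therefore amplifies the approximation error as well as the noise. Below the threshold, however, no number of covariates can prevent consistency.

For histograms, the lower bound is attained for the shape.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\alpha_D$ be the orthogonal projection of $\alpha_0$ on $S_{0,D}$. For all $n,D\ge2$ and all $p$,*
$$\mathbb E\|\hat\alpha^\circ-\alpha_0^\circ\|_2^2\le C\Big\lceil\frac{\log n}{\log D}\Big\rceil^2D^2\Big(\|\alpha_0-\alpha_D\|_2^2+\frac1n\Big).$$

Since the loss is bounded, the two theorems give the following rate at once.

**Corollary 4.3.** *Let $\kappa>0$, $n\ge 2$, $D\ge n^\kappa$ and $p\ge C_0n^2$. With constants that also depend on $\kappa$,*
$$\mathcal R^\circ_{n,p}(S_{0,D},b)\asymp\min\{1,D^2(b^2+1/n)\}.$$

When $\beta_0$ is very sparse and $p$ is moderate, (2) is smaller than this bound. Theorem 4.2 shows where the degradation stops as $s$ and $p$ increase.

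## 5 Application: the usual collections of models

Let $S_D^{\rm trig}$ be the space of $1$-periodic trigonometric polynomials of degree at most $D$.

**Proposition 5.1.** *Let $p\ge C_0n^2$.*

*(i) For each $\kappa>0$ there are $c_\kappa>0$ and $n_\kappa$ such that $\mathcal R_{n,p}(S_D^{\rm trig},0)\ge c_\kappa$ whenever $n\ge n_\kappa$ and $D\ge n^\kappa$.*

*(ii) If $r\ge1$ and $n$ is large enough, then $\mathcal R_{n,p}(S_{r,D},0)\ge c/\log^2n$ for every $D\ge1$.*

For a baseline that belongs to the model, the results can be summarised as follows.

| Model | Consistency uniformly in $p$ |
|---|---|
| Histograms | if and only if $D=o(n^{1/2})$ |
| Piecewise linear functions | if and only if $D=o(n^{1/6})$ |
| Piecewise polynomials of degree $r$ | if and only if $D=o(n^{1/(4r+2)})$ |
| Trigonometric polynomials | only if $D=n^{o(1)}$ |

In a nested collection one need not know which model contains $\alpha_0$, since (6) can be computed on the largest one. In particular, a single estimator is consistent for all $p$ and all dyadic histograms with $D\le\sqrt n/\log n$, which is the range allowed by GLT.

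Theorem 4.1(i) rests on a compactness argument and gives no rate. Proposition 5.1(ii) shows that for $r\ge1$ the rate is at best logarithmic, even with one cell. We do not determine that rate, nor the rate for the level of a histogram.

## 6 Proofs

### 6.1 Technical results

Lemmas 6.1 to 6.5 are proved in Section 6.3, and Lemma 6.6 in Appendix A.

#### 6.1.1 Results used for the upper bounds

Let $(\mathcal G_t)$ be the filtration generated by the survival data, without the covariates.

**Lemma 6.1.** *There are a square-integrable $(\mathcal G_t)$-martingale $W$ and an event $\Omega_n$ such that $W(0)=0$, $d\langle W\rangle_t\le C\,dt/n$, $\mathbb P(\Omega_n^c)\le C/n$, and $\hat\Lambda=\Lambda+W$ on $\Omega_n$.*

**Lemma 6.2.** *Let $\nu_1,\nu_2\in\mathcal V$, and let $x,y$ be nonconstant real polynomials. If $H_{\nu_1}\circ x=H_{\nu_2}\circ y$ on an interval, then $\nu_1=\nu_2$.*

Equations of this type for general entire functions were studied by Flatto (1969). We give a direct proof that uses positivity. The next lemma passes from exact identities to contact of finite order.

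**Lemma 6.3.** *If $\nu_1\ne\nu_2$ in $\mathcal V$, there are only finitely many $s\in[0,\lambda_+]$ such that $M_{\nu_1}(s,f)=M_{\nu_2}(s,f)$ for some $f\in\Sigma$.*

#### 6.1.2 Results used for the lower bounds

Let $\mu$ be the uniform law on $[-K/2,K/2]$. Let $\mathcal E$ be the space of bounded measurable $g$ with $\int g\,d\mu=\int vg(v)\,\mu(dv)=0$. For $g\in\mathcal E$, put
$$G_g(x)=\int\exp(-xe^v)g(v)\,\mu(dv),\qquad\phi_g=G_g/L_\mu'.$$
If $\|g\|_\infty\le1/2$, then $\mu_g=(1+g)\mu$ belongs to $\mathcal V$, and we set
$$\Phi_g=\Psi_\mu\circ H_{\mu_g}=L_\mu^{-1}\circ(L_\mu+G_g).$$
On any finite-dimensional subspace of $\mathcal E$, the map $(g,x)\mapsto\Phi_g(x)$ is analytic near $g=0$. Moreover $\Phi_0=\mathrm{id}$, and the differential at $g=0$ is $g\mapsto\phi_g$. By construction,
$$(\mu_g,A')\ \text{ and }\ (\mu,(\Phi_g\circ A)')\ \text{ have the same marginal hazard.}\tag{7}$$

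**Lemma 6.4.** *For every $m$, the set $\{\phi_g:g\in\mathcal E\}$ is dense in $\{\phi\in C^m[0,a_+]:\phi(0)=0\}$.*

**Lemma 6.5.** *Let $\phi^*(x)=1/(1+x)-1$. There are $\delta,C>0$ with the following property. If $\phi$ is smooth, $\|\phi-\phi^*\|_{C^{2d}[0,a_+]}\le\delta$ and $x_0\in[0,a_+]$, then there is a polynomial*
$$x(u)=x_0+u+x_2u^2+\dots+x_du^d,\qquad|x_k|\le C,$$
*such that $[u^k]\phi(x(u))=0$ for $d<k<2d$.*

**Lemma 6.6.** *Let $\nu_1,\nu_2\in\mathcal V$ be supported in $[-K/2,K/2]$, and let $\alpha_1,\alpha_2$ be $(S,b)$-admissible. Suppose that*
$$n\|\lambda_{\nu_1,\alpha_1}-\lambda_{\nu_2,\alpha_2}\|_2^2\le\lambda_-/18 .$$
*There is a constant $C_0$ such that, for $p\ge C_0n^2$,*
$$\mathcal R_{n,p}(S,b)\ge\tfrac18\|\alpha_1-\alpha_2\|_2^2,\qquad\mathcal R^\circ_{n,p}(S,b)\ge\tfrac18\|\alpha_1^\circ-\alpha_2^\circ\|_2^2.$$
*If both laws are of the form $\mu_g$ and $p\ge C_0^{\,n}$, these bounds hold on the one-sparse subclass.*

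#### 6.1.3 A classical result: curve selection

We use the following theorem of Łojasiewicz (1965). *If $E\subset\mathbb R^m$ is semianalytic and $z$ is in its closure, there is a real-analytic map $\gamma:(-1,1)\to\mathbb R^m$ with $\gamma(0)=z$ and $\gamma((0,1))\subset E$.*

### 6.2 Proofs of the main results

#### 6.2.1 Proof of Theorem 4.1(i)

Take any sequence of distributions in the classes $\mathcal P_{p_n}(S_{r,D},b)$. The loss is bounded, so it suffices to prove convergence in probability. By compactness we may suppose that $\nu_0$, which depends on $n$, converges to some $\nu^*\in\mathcal V$. Recall that $h\to0$.

Let $\bar\alpha\in S_{r,D}$ be the function given by admissibility, with primitive $\bar A$. Put $\bar\Lambda=H_{\nu_0}\circ\bar A$ and $\bar\lambda=\bar\Lambda'$. For $-1<u<1$, let $F_j(u)=\bar\Lambda(t_j+hu)$, and define
$$s_j=F_j(0),\quad f_{j,k}=[u^k]F_j,\quad\rho_j=\rho(f_{j,1},\dots,f_{j,d}),\quad e_j=(f_{j,k}/\rho_j^k)_{k\le d}\in\Sigma.$$
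The function $x(u)=\bar A(t_j+hu)$ is a polynomial of degree at most $d$. Hence (4) and (5) give
$$f_{j,k}=\rho_j^kM_{\nu_0,k}(s_j,e_j),\qquad d<k\le2d.\tag{8}$$

**Step 1: local scales.** We claim that
$$\lambda_-h\le\rho_j\le Ch^{1/d},\qquad\sup_{|u|<1}|F_j^{(k)}(u)|\le C\rho_j^k\quad(1\le k\le2d+1).\tag{9}$$
The first inequality holds because $f_{j,1}=h\bar\lambda(t_j)$.

For the others we use a consequence of Faà di Bruno's formula. Suppose that a function has values in a fixed compact set and that its derivatives of orders $l=1,\dots,k$ at a point are $O(\theta^l)$. Then the same is true after composition with $H_{\nu_0}$ or $\Psi_{\nu_0}$.

Since $|x'|\le a_+h$ on $(-1,1)$, equivalence of norms on polynomials shows that the nonconstant coefficients of $x$ are $O(h)$. Composing with $H_{\nu_0}$ and taking $\theta=h^{1/d}$ gives $\rho_j\le Ch^{1/d}$. Next, $x=\Psi_{\nu_0}\circ F_j$ gives $|[u^k]x|\le C\rho_j^k$ for $1\le k\le d$. As $\rho_j$ is bounded, it follows that $|x^{(l)}|\le C\rho_j^l$ on $(-1,1)$ for all $l\ge1$. Composing once more with $H_{\nu_0}$ proves (9).

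**Step 2: the estimated coefficients.** By Taylor's formula, (9) and the definition of $w_k$, we have on $\Omega_n$
$$\hat f_{j,k}=f_{j,k}+O(\rho_j^{2d+1})+\gamma_{j,k}+\xi_{j,k}.\tag{10}$$
Here $\gamma_{j,k}$ and $\xi_{j,k}$ are the integrals of $w_k((t-t_j)/h)$ against $(\lambda-\bar\lambda)\,dt$ and $dW$ respectively. The Cauchy–Schwarz inequality, (3) and Lemma 6.1 give
$$\sum_j\gamma_{j,k}^2\le Chb^2,\qquad\sum_j\mathbb E\xi_{j,k}^2\le C/n.\tag{11}$$

Now $\eta\asymp h^{2-4d}(b^2+1/n)$ and $2d\le4d-2$. Therefore
$$\max_j\big(|\gamma_{j,k}|+|\xi_{j,k}|\big)=o_P(h^d).\tag{12}$$
For $k\le d$ we have $\rho_j^k\ge ch^d$, so $\max_j|\hat f_{j,k}-f_{j,k}|/\rho_j^k=o_P(1)$. On $\Omega_n$ we also have $|\hat s_j-s_j|\le\sup|W|+Cb$. With Doob's inequality, we obtain
$$\max_j\big(|\hat\rho_j/\rho_j-1|+|\hat e_j-e_j|+|\hat s_j-s_j|\big)=o_P(1).\tag{13}$$

**Step 3: the contrast.** The map $M$ is bounded and uniformly continuous on $\mathcal V\times[0,\lambda_+]\times[-1,1]^d$. Write
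$$\hat V_j=M_{\nu_0}(s_j,e_j)+\delta_j+\zeta_j,\qquad\zeta_j=(\xi_{j,k}/\hat\rho_j^k)_{d<k\le2d}.$$
For $k\le2d$ we always have $\hat\rho_j^k\ge ch^{2d}$. Hence (8) to (11) and (13) yield
$$\frac1D\sum_j|\delta_j|^2\le o_P(1)+Ch^{2-4d}b^2=o_P(1).$$

The individual terms $\zeta_j$ need not be small. However, $\hat s_j$, $\hat e_j$ and $\hat\rho_j$ are $\mathcal G_{t_j}$-measurable, while for $k>d$ the integral $\xi_{j,k}$ runs over $(t_j,t_j+h]$. So for fixed $\nu$, the average
$$\Xi(\nu)=\frac1D\sum_j\langle\zeta_j,M_\nu(\hat s_j,\hat e_j)\rangle$$
is the integral against $dW$ of a predictable process bounded by $Ch^{1-2d}$. Thus $\mathbb E\,\Xi(\nu)^2\le Ch^{2-4d}/n\le C\eta$, and
$$\mathbb E\max_{i\le J_n}\Xi(\nu^{(i)})^2\le CJ_n\eta\to0.$$

Combining these facts with (13), we get, uniformly over the $J_n$ candidates,
$$C_n(\nu)=\Delta_n(\nu)-\frac1D\sum_j|M_{\nu_0}(s_j,e_j)|^2+o_P(1),$$
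where
$$\Delta_n(\nu)=\frac1D\sum_j|M_\nu(s_j,e_j)-M_{\nu_0}(s_j,e_j)|^2 .$$
Since $J_n\to\infty$ and $\nu_0\to\nu^*$, we have $\min_{i\le J_n}\Delta_n(\nu^{(i)})\to0$. It follows that $\Delta_n(\hat\nu)=o_P(1)$.

**Step 4: consistency of $\hat\nu$.** Let $O$ be an open neighbourhood of $\nu^*$. We show that $\liminf_n\inf_{\nu\notin O}\Delta_n(\nu)>0$.

If this fails, there are laws $\nu_n\to\nu'\ne\nu^*$ with $\Delta_n(\nu_n)\to0$ along a subsequence. The function
$$m(s)=\min_{f\in\Sigma}|M_{\nu'}(s,f)-M_{\nu^*}(s,f)|^2$$
is continuous on $[0,\lambda_+]$, and it has finitely many zeros by Lemma 6.3. Moreover $s_{j+1}-s_j\ge\lambda_-/D$. For large $D$, at least half of the $s_j$ therefore lie outside a small fixed neighbourhood of these zeros, in a set where $m\ge m_0>0$. By uniform continuity of $M$, we get $\liminf\Delta_n(\nu_n)\ge m_0/2$, a contradiction.

Hence $\hat\nu\to\nu^*$ in probability.

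**Step 5: conclusion.** By (9),
$$h\bar\lambda(t_j+hu)=\sum_{k\le d}kf_{j,k}u^{k-1}+O(h^{1+1/d}).$$
By (9), (10) and (12), $\max_j|\hat f_{j,k}-f_{j,k}|=o_P(h)$. So $h^{-1}\sum_{k\le d}k\hat f_{j,k}u^{k-1}$ estimates $\bar\lambda(t_j+hu)$ consistently, uniformly in $j$ and $u$. By Step 4 and (13), $\Psi'_{\hat\nu}(\hat s_j)-\Psi'_{\nu_0}(\bar\Lambda(t))=o_P(1)$, uniformly in $j$ and $t\in I_j$.

Since $\bar\alpha=\Psi'_{\nu_0}(\bar\Lambda)\bar\lambda$, we obtain $\|\hat\alpha-\bar\alpha\|_2=o_P(1)$. Finally $\|\bar\alpha-\alpha_0\|_2\le b\to0$. ∎

#### 6.2.2 Proof of Theorem 4.1(ii)

Let $a=(a_-+a_+)/2$, and let $\delta$ be as in Lemma 6.5; we may take it as small as we wish. By Lemma 6.4, fix $g\in\mathcal E$ with $\|\phi_g-\phi^*\|_{C^{2d}}\le\delta/2$. There is then $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,
$$\|\varepsilon g\|_\infty\le\tfrac12,\qquad\Phi_{\varepsilon g}=\mathrm{id}+\varepsilon\phi,\qquad\|\phi-\phi^*\|_{C^{2d}[0,a_+]}\le\delta .$$
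The function $\phi$ depends on $\varepsilon$, but the constants below do not.

**Construction for large $D$.** Let $D\ge D_0$, where $D_0$ is a large constant. We define a continuous function $A$ cell by cell, starting from $A(0)=0$. Given $x_0=A(j/D)$, take the polynomial $x$ of Lemma 6.5 and set
$$A(j/D+t)=x(at),\qquad0\le t\le1/D.$$
On this cell $|A'-a|\le C/D\le(a_+-a_-)/4$. By induction $A$ stays in $[0,a_+]$, so the construction continues up to time 1. Put
$$\alpha_1=A'\in S_{r,D},\qquad\alpha^*=(\Phi_{\varepsilon g}\circ A)'=\alpha_1+\varepsilon(\phi\circ A)'.$$

Define $\alpha_2\in S_{r,D}$ by replacing $\phi\circ A$ in the last expression, on each cell, by its Taylor polynomial of degree $d$ at the left endpoint. The Taylor coefficients of orders $d+1,\dots,2d-1$ vanish, and the derivative of order $2d$ is bounded. Since $2d-1=2r+1$, we get
$$\|\alpha^*-\alpha_2\|_\infty\le C\varepsilon D^{-(2r+1)}.\tag{14}$$
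For $\varepsilon_0$ small, the three functions take values in $[a_-,a_+]$.

Both $\alpha^*/\alpha_1$ and $\alpha_2/\alpha_1$ have the form $1+\varepsilon\chi$, where $\chi$ is uniformly within $C(\delta+1/D)$ of $-(1+at)^{-2}$. This last function is not constant. For $\delta$ small and $D_0$ large, we deduce that
$$\|\alpha^*-\theta\alpha_1\|_2\ge c\varepsilon\quad\text{and}\quad\|\alpha_2-\theta\alpha_1\|_2\ge c\varepsilon\qquad\text{for all }\theta\in\mathbb R.\tag{15}$$
So $\alpha^*$ and $\alpha_2$ are at distance at least $c\varepsilon$ from $\alpha_1$, and the same is true of the shapes.

**Construction for $D<D_0$.** Take $A(t)=at$, define $\alpha_1$ and $\alpha^*$ as above, and let $\alpha_2=a+\varepsilon\mathbf 1_{I_1}$. Then (14) and (15) hold with other constants. The one exception is $D=1$, where the second part of (15) is needed, and holds, only for $\theta=1$.

**Conclusion.** By (7), (3) and (14), the marginal hazards of $(\mu_{\varepsilon g},\alpha_1)$ and $(\mu,\alpha_2)$ are within $C\varepsilon D^{-(2r+1)}$ of each other in $\mathbb L^2$. Lemma 6.6 applies with $\varepsilon=c\min(1,D^{2r+1}/\sqrt n)$. It gives the lower bound $c\min(1,D^{4r+2}/n)$.

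If $b>0$, take instead $\varepsilon=c\min(1,D^{2r+1}b)$. Then $\alpha^*$ is $(S_{r,D},b)$-admissible by (14). The pairs $(\mu_{\varepsilon g},\alpha_1)$ and $(\mu,\alpha^*)$ have the same marginal hazard, so Lemma 6.6 gives the lower bound $c\min(1,D^{4r+2}b^2)$.

The larger of the two bounds is at least $c\min(1,\eta)$. All the laws used are of the form $\mu_g$, so the statement for the one-sparse subclass follows as well. ∎

#### 6.2.3 Proof of Theorem 4.2

The preliminary splitting multiplies $D$ by a constant, and it increases neither $Q$ nor the approximation error. We may therefore suppose that $D\ge\lambda_+^2$. Put
$$b=\|\alpha_0-\alpha_D\|_2,\qquad\bar\lambda=\lambda_{\nu_0,\alpha_D},\qquad v=Q^2D^2(b^2+1/n).$$
Let $\bar\lambda_l^\pm$ be the one-sided limits of $\bar\lambda$ at $l/D$. The factor $\bar\lambda/\alpha_D$ is continuous, so
$$\theta_j:=\log\frac{\alpha_D(t_j)}{\alpha_D(t_1)}=\sum_{1\le l<j}\log\frac{\bar\lambda_l^+}{\bar\lambda_l^-}.$$

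**Approximation.** If $|\operatorname{Im}z|\le e^{-K}$, then $\operatorname{Re}L_{\nu_0}(z)\ge\cos(1)L_{\nu_0}(\operatorname{Re}z)$, and hence $|H'_{\nu_0}(z)|\le2e^K$. The restriction of $\bar\lambda$ to $I_j$ thus extends holomorphically to the disc $|t-t_j|\le1/\lambda_+$, where it is bounded by $2\lambda_+$. We have $\lambda_+h\le D^{-1/2}/2$. By Cauchy's estimates, $\bar\lambda$ is uniformly within $CD^{-Q/2}\le Cn^{-1/2}$ of a polynomial of degree less than $Q$ on $I_j$.

**Errors at the knots.** On the polynomials of degree less than $Q$ on a cell, evaluation at an endpoint is represented by a kernel $k_l^\pm$. The Legendre basis gives
$$\|k_l^\pm\|_2^2=D\sum_{i<Q}(2i+1)=DQ^2 .$$
On $\Omega_n$, the error of $\hat\lambda_l^\pm$ before truncation is therefore
$$E_l^\pm=\int k_l^\pm\,dW+\gamma_l^\pm,\qquad|\gamma_l^\pm|\le Q\sqrt D\,\|\lambda-\bar\lambda\|_{\mathbb L^2(I)}+CQn^{-1/2},$$
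where $I$ is the cell concerned. By (3) and the Cauchy–Schwarz inequality, $(\sum|\gamma_l^\pm|)^2\le Cv$. Each cell carries at most two kernels, so Lemma 6.1 gives
$$\mathbb E\sum_{l,\pm}(E_l^\pm)^2\le Cv,\qquad\mathbb E\,\ell_j^2\le Cv,\quad\text{where }\ \ell_j=\sum_{l<j}\Big(\frac{E_l^+}{\bar\lambda_l^+}-\frac{E_l^-}{\bar\lambda_l^-}\Big).$$

**Summation.** We have
$$\big|\log(\hat\lambda_l^\pm/\bar\lambda_l^\pm)-E_l^\pm/\bar\lambda_l^\pm\big|\le C(E_l^\pm)^2 .$$
This is Taylor's formula if the truncation is inactive. Otherwise it follows from $|E_l^\pm|\ge\lambda_-/2$. Since $|\hat\theta_j-\theta_j|$ is also bounded by a constant, we get on $\Omega_n$
$$|\hat\theta_j-\theta_j|^2\le C\ell_j^2+C\min\Big\{1,\sum(E_l^\pm)^2\Big\}^2\le C\ell_j^2+C\sum(E_l^\pm)^2.$$
Together with $\mathbb P(\Omega_n^c)\le C/n$, this gives $\mathbb E|\hat\theta_j-\theta_j|^2\le Cv$ for every $j$.

On uniformly bounded sets of functions, the map $\theta\mapsto e^\theta/\int e^\theta$ is Lipschitz for $\|\cdot\|_2$. Also $\|\alpha_D^\circ-\alpha_0^\circ\|_2\le Cb$. The theorem follows. ∎

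#### 6.2.4 Proof of Proposition 5.1

(i) Fix an integer $m\ge1/\kappa$. Consider the linear forms
$$\ell_0(\phi)=\phi(a),\qquad\ell_k(\phi)=\phi^{(k)}(a)-\phi^{(k)}(0),\quad1\le k\le m.$$
They are independent on $\{\phi\in C^m[0,a_+]:\phi(0)=0\}$. By Lemma 6.4, the map $g\mapsto(\ell_k(\phi_g))_{0\le k\le m}$ is a bijection from some $(m+1)$-dimensional subspace of $\mathcal E$ onto $\mathbb R^{m+1}$. The inverse function theorem then gives arbitrarily small $g$ with $\Phi_g(a)\ne a$ and $\ell_k(\Phi_g-\mathrm{id})=0$ for $1\le k\le m$.

For such a $g$, the smooth function $\alpha^*(t)=a\Phi_g'(at)$ takes values in $(a_-,a_+)$ and is not identically $a$. Its derivatives of orders $0,\dots,m-1$ agree at 0 and 1, so its Fourier coefficients are $O(|k|^{-m-1})$. Its Fourier sum $\alpha_2\in S_D^{\rm trig}$ therefore satisfies $\|\alpha_2-\alpha^*\|_\infty=O(D^{-m})=O(1/n)$. By (7) and (3), Lemma 6.6 applies to $(\mu_g,a)$ and $(\mu,\alpha_2)$ for large $n$.

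(ii) Let $\nu_1$ be the point mass at 0 and $\alpha_1(t)=a-\sigma^2a^2t$, with $\sigma$ small. The corresponding survival function is $\mathbb Ee^{-atG}$, where $G\sim\mathcal N(1,\sigma^2)$.

Let $\tilde G$ be $G$ conditioned on $e^{-K/4}\le G\le e^{K/4}$. Its log-mean $m_\sigma=\mathbb E\log\tilde G$ tends to 0 with $\sigma$. Let $\nu_2$ be the law of $\log\tilde G-m_\sigma$, and let $\alpha_2=ae^{m_\sigma}$. The survival function of this second pair is $\mathbb Ee^{-at\tilde G}$.

By the Gaussian tail bound and the Cauchy–Schwarz inequality, the two survival functions are within $Ce^{-c/\sigma^2}$ in $C^1[0,1]$. The marginal hazards are then uniformly within $Ce^{-c/\sigma^2}$. On the other hand, $\|\alpha_1-\alpha_2\|_2\ge\sigma^2a^2/\sqrt{12}$ because $\alpha_2$ is constant. Take $\sigma^2=c/\log n$ and apply Lemma 6.6. ∎

### 6.3 Proofs of the technical lemmas

#### 6.3.1 Proof of Lemma 6.1

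Since $U$ is independent of $T$, the process $\bar N$ has $(\mathcal G_t)$-intensity $\bar Y\lambda$. Put
$$W(t)=\int_0^t\frac{d\bar N-\bar Y\lambda\,ds}{\bar Y\vee ny_0},\qquad\Omega_n=\{\bar Y(1)\ge ny_0\}.$$
Then $d\langle W\rangle_t\le\lambda_+dt/(ny_0)$, and $\hat\Lambda=\Lambda+W$ on $\Omega_n$. As $\mathbb EY_i(1)\ge2y_0$, Hoeffding's inequality gives $\mathbb P(\Omega_n^c)\le e^{-2ny_0^2}$. ∎

#### 6.3.2 Proof of Lemma 6.2

Write $L_i,H_i$ for $L_{\nu_i},H_{\nu_i}$. By analytic continuation, $L_1\circ x=L_2\circ y$ on $\mathbb C$. The bounds on $H_i'$ show that $x(t)/y(t)\in[e^{-2K},e^{2K}]$ for large real $t$. So $x$ and $y$ have the same degree $m$, and
$$x=\theta y+q,\qquad\theta>0,\quad\deg q<m.$$

Suppose that $q$ has degree $k\ge1$, with leading coefficient $q_k$. Let $t\in\mathbb R$ and $u\in\mathbb C$ satisfy $y(u)=y(t)$. Then $L_1(x(u))=L_1(x(t))>0$, and so
$$L_1(x(t))=|L_1(x(u))|\le L_1(\operatorname{Re}x(u)).$$
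Since $L_1$ is strictly decreasing on $\mathbb R$, we get $\operatorname{Re}x(u)\le x(t)$. Equivalently, $\operatorname{Re}q(u)\le q(t)$.

As $t\to+\infty$, the polynomial $z\mapsto t^{-m}\{y(tz)-y(t)\}$ converges to a nonzero multiple of $z^m-1$. We may thus choose $u$ with $u/t\to e^{2\pi i/m}$. Dividing the inequality by $t^k$ gives $q_k\cos(2\pi k/m)\le q_k$, and hence $q_k>0$.

Now exchange the two indices. Since $y=x/\theta-q/\theta$, the same argument gives $-q_k/\theta>0$. This is a contradiction, so $q$ is constant.

It follows that $H_1(\theta z+q)=H_2(z)$ for all real $z$. Taking $z=0$ gives $q=0$. By uniqueness of Laplace transforms, $\nu_2$ is the translate of $\nu_1$ by $\log\theta$. Both laws are centred, so they are equal. ∎

#### 6.3.3 Proof of Lemma 6.3

Suppose that there are infinitely many such $s$. By compactness, some point $(s^*,f^*)$ lies in the closure of the semianalytic set
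$$E=\{(s,f)\in\mathbb R\times\Sigma:\ s\ne s^*,\ M_{\nu_1}(s,f)=M_{\nu_2}(s,f)\}.$$
Curve selection gives an analytic arc $(s(\theta),f(\theta))$ in $E$ along which $s$ is not constant. We restrict it to an open interval on which $s'(\theta)\ne0$. Set
$$x(\theta,u)=x_{\nu_1,s(\theta),f(\theta)}(u),\qquad y(\theta,u)=x_{\nu_2,s(\theta),f(\theta)}(u).$$
These are polynomials in $u$ of degree at most $d$, with coefficients analytic in $\theta$. They are nonconstant in $u$ because $f(\theta)\ne0$.

Let $\Phi=\Psi_{\nu_2}\circ H_{\nu_1}$, and expand
$$R(\theta,u)=y-\Phi(x)=\sum_lR_l(\theta)u^l .$$
By Lemma 6.2, the functions $R_l$ do not all vanish identically. Let $m$ be the least index with $R_m\not\equiv0$. By (4) and the definition of $E$, we have $m\ge2d+1$.

Differentiating $y=\Phi(x)+R$ gives
$$\partial_\theta x\,\partial_uy-\partial_ux\,\partial_\theta y=\partial_\theta x\,\partial_uR-\partial_ux\,\partial_\theta R.$$
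The left side is a polynomial in $u$ of degree at most $2d-1$. On the right side, $\partial_\theta R=O(u^m)$ and $x(\theta,0)=\Psi_{\nu_1}(s(\theta))$. So the coefficient of $u^{m-1}$ there is
$$m\,\Psi_{\nu_1}'(s(\theta))\,s'(\theta)\,R_m(\theta),$$
which is not identically zero. Since $m-1\ge2d$, this is a contradiction. ∎

#### 6.3.4 Proof of Lemma 6.4

Multiplication by $1/L_\mu'$ is an automorphism of the space in question, and $G_g(0)=0$. It is thus enough to show that the functions $G_g$ are dense.

Let $\ell$ be a continuous linear form on $C^m[0,a_+]$ that vanishes on every $G_g$. The function
$$F(w)=\ell(x\mapsto e^{-xw})=\sum_k\frac{(-w)^k}{k!}\,\ell(x^k)$$
is entire, and $\int F(e^v)g(v)\,\mu(dv)=0$ for all $g\in\mathcal E$. Hence $F(e^v)$ is an affine function of $v$ on $[-K/2,K/2]$, and therefore on $\mathbb C$. It is also $2\pi i$-periodic, so it is constant.

Thus $\ell(x^k)=0$ for all $k\ge1$. Polynomials are dense in $C^m[0,a_+]$, so $\ell(\phi)=0$ whenever $\phi(0)=0$. The Hahn–Banach theorem concludes the proof. ∎

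#### 6.3.5 Proof of Lemma 6.5

There is nothing to prove if $d=1$. For $d\ge2$, we have $d-1$ equations in the unknowns $x_2,\dots,x_d$. They are polynomial in these unknowns and in the derivatives of $\phi$ at $x_0$ up to order $2d-1$. By the implicit function theorem and the compactness of $[0,a_+]$, it suffices to find, for $\phi=\phi^*$ and each $x_0$, a solution with invertible Jacobian.

**A solution.** The polynomial $1+(-1)^du^{2d}$ has no purely imaginary root. Let $B(u)=\prod_\zeta(1-u/\zeta)$, where $\zeta$ runs over its $d$ roots with negative real part. This is the Butterworth polynomial. It is real, satisfies $B'(0)>0$, and is coprime with $B(-u)$. Moreover
$$B(u)B(-u)=1+(-1)^du^{2d}.$$
Put
$$P(u)=B\Big(\frac{u}{(1+x_0)B'(0)}\Big),\qquad\check P(u)=P(-u),\qquad x(u)=(1+x_0)P(u)-1.$$
Then $x(0)=x_0$ and $x'(0)=1$. Since $1/P=\check P+O(u^{2d})$, we have
$$\phi^*(x(u))=\frac{\check P(u)}{1+x_0}-1+O(u^{2d}),$$
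so $x$ is a solution.

**The Jacobian.** An element of its kernel is a polynomial $q=O(u^2)$ of degree at most $d$ such that $q/P^2=\tilde q+O(u^{2d})$, for some polynomial $\tilde q$ of degree at most $d$. Multiplying by $P$ shows that $q\check P-\tilde qP=O(u^{2d})$. This polynomial has degree at most $2d$, so it is a constant multiple of $u^{2d}$.

The polynomial $uP'\check P+u\check P'P=u(P\check P)'$ is a nonzero multiple of $u^{2d}$. Hence there is $\theta\in\mathbb R$ such that $P$ divides $(q-\theta uP')\check P$. By coprimality, $q-\theta uP'$ is a constant multiple of $P$. It vanishes at 0, so $q=\theta uP'$. Comparing the coefficients of $u$ gives $\theta=0$, and so $q=0$. ∎

## Appendix A. From a frailty to observed covariates

We prove Lemma 6.6 by randomising $\beta_0$, a standard device for lower bounds in high-dimensional regression (see for instance Verzelen, 2012). Take no censoring before time 1, and let $O_i$ denote the survival data of individual $i$.

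Let $\mathbb Q_\lambda$ be the law of $O_i$ when the hazard is $\lambda$. For hazards bounded below by $\lambda_-$,
$$\mathrm{KL}(\mathbb Q_\lambda,\mathbb Q_{\tilde\lambda})=\int_0^1\Big(\lambda\log\frac\lambda{\tilde\lambda}-\lambda+\tilde\lambda\Big)e^{-\int_0^t\lambda}\,dt\le\frac{\|\lambda-\tilde\lambda\|_2^2}{\lambda_-}.\tag{16}$$
Let $\mathbb Q_1,\mathbb Q_2$ correspond to the two marginal hazards in the lemma. Pinsker's inequality shows that $\mathbb Q_1^n$ and $\mathbb Q_2^n$ are within $1/6$ in total variation.

For $k=1,2$, we construct a prior on the class under which the baseline is $\alpha_k$. The resulting law of the data will be within $1/6$ of $\Pi^n\otimes\mathbb Q_k^n$, where the covariate law $\Pi$ does not depend on $k$. The two mixtures are then within $1/2$ of each other. Le Cam's two-point argument gives the lower bound $\frac14\|\alpha_1-\alpha_2\|_2^2(1-\frac12)$, and likewise for the shapes.

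**The case $p\ge C_0n^2$.** Let $\Pi$ be the law of $Z=\mathbf e_J-p^{-1}(1,\dots,1)^T$, where $J$ is uniform on $\{1,\dots,p\}$ and $(\mathbf e_j)$ is the canonical basis. Draw the coordinates $\beta_j$ of $\beta_0$ independently from $\nu_k$, and let $\bar\beta$ be their average. Then $\mathbb EZ=0$ and $\beta_0^TZ=\beta_J-\bar\beta\in[-K,K]$.

Replace the hazard $\alpha_ke^{\beta_J-\bar\beta}$ by $\alpha_ke^{\beta_J}$. By (16), this changes the mixture by at most $C\sqrt n\,\mathbb E|\bar\beta|\le C\sqrt{n/p}$ in total variation. After this change, conditionally on distinct labels $J_1,\dots,J_n$, the $O_i$ are independent with law $\mathbb Q_k$. The distance to $\Pi^n\otimes\mathbb Q_k^n$ is therefore at most
$$C\sqrt{n/p}+n^2/(2p),$$
which is below $1/6$ for $C_0$ large.

**The one-sparse case.** Let $\Pi$ be uniform on $[-1,1]^p$. Draw one index $J$ uniformly and set $\beta_0=(K/2)\mathbf e_J$. Let the coordinates of $Z$ be independent, with $KZ_J/2\sim\nu_k$ and the others uniform. The likelihood ratio of the mixture with respect to $\Pi^n\otimes\mathbb Q_k^n$ is
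$$\frac1p\sum_{j=1}^p\prod_{i=1}^n\ell(O_i,Z_{i,j}).$$
Here $\ell(o,\cdot)$ is the conditional density of the active covariate given $O=o$, relative to the uniform law. All hazards lie in $[\lambda_-,\lambda_+]$, so $\ell\le C_1$ for a constant $C_1$.

Under $\Pi^n\otimes\mathbb Q_k^n$ and conditionally on $O_1,\dots,O_n$, the $p$ products are independent, have mean one, and lie in $[0,C_1^n]$. The $\chi^2$-divergence is thus at most $C_1^n/p$. The total variation distance is then at most $1/6$ as soon as $p\ge9C_1^n$. ∎
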